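# On the stationary points and gradient training of rectified triangular transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone triangular transport maps are often learned by rectifying an unconstrained function and minimizing a Kullback–Leibler (KL) objective. Baptista, Marzouk and Zahm proved, for a Gaussian reference, that a local minimizer whose derivative is bounded below is a global minimizer. We strengthen this theorem in three ways. First, every stationary point is the Knothe–Rosenblatt (KR) rearrangement. This holds for every target density and every positive $C^1$ product reference, with no bound on the derivative. Second, for targets dominated by a multiple of the Gaussian reference, gradient descent with a fixed step converges from every initial function. After $t$ steps the KL error is $O(\log t/t)$ if a minimizer exists, and $O(\sqrt{\log t/t})$ in any case. Neither power of $t$ can be improved. Third, we treat polynomial expansions and finite samples. Spurious local minima do occur there, but the critical point is unique once the location part of the expansion is rich enough and the sample is large enough.

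**Keywords:** Knothe–Rosenblatt rearrangement, normalizing flows, hidden convexity, gradient descent, maximum likelihood.

**MSC:** 49Q22, 62G07, 90C26.

## 1 Introduction

A probability distribution on $\mathbb R^d$ can be described by a map that carries it to a simple reference distribution. The KR rearrangement is the map of this kind whose $k$th component depends only on $x_1,\dots,x_k$ and increases in $x_k$ [3]. It gives direct access to densities, samples and conditionals [11]. To learn it without imposing constraints, one can write the diagonal derivative of each component as a positive function of a free one [12, 15]. Baptista, Marzouk and Zahm [1] formalized this through the rectifier

$$\mathcal R(f)(\boldsymbol x_{\le k})=f(\boldsymbol x_{<k},0)+\int_0^{x_k}g\big(\partial_kf(\boldsymbol x_{<k},\xi)\big)\,d\xi,$$

where $g>0$ and $f$ belongs to a Gaussian-weighted Sobolev space $V_k$. The KL objective is not convex in $f$.

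Their main theorem [1, Theorem 7] concerns the standard Gaussian reference $\eta$ and assumes that $(g^{-1})^2$ is convex. It says that a local minimizer $f$ with $\operatorname{ess\,inf}\partial_kf>-\infty$ is a global minimizer. They identify the minimizer with the KR map for targets satisfying $c\eta\le\pi\le C\eta$ [1, Corollary 9], a condition that excludes every Gaussian other than $\eta$. They leave the following questions open [1, Remark 5, Sections 3.3.2 and 6]. Can a local minimizer differ from the KR map? Does any guarantee survive for a reference that is not log-concave? Are targets with lighter or heavier tails recovered? Does gradient descent converge on $V_k$? Recent work still relies on their theorem [4], and we know of no answers to these questions.

Several results are close in spirit. Shah, Deshpande and Goyal [13] prove that wide networks composed with a rectifier can be trained by stochastic gradient descent. They replace the Gaussian reference by an exponential one, which makes the linearized problem convex. The effect of a parameterization on stationary points is studied in general in [9]. The convergence theory for hidden convex problems in [6] assumes a parameterization with a Lipschitz inverse and the existence of a minimizer. The rectifier lacks the first property, and we will see that the second can fail. Dumont, Lacombe and Vialard [5] prove exponential convergence to the optimal transport map for a different dynamics, a constrained gradient flow acting on the map itself. Finally, the profile negative log-likelihoods of the one-parameter Box–Cox and Yeo–Johnson transformations are convex [8, 10]. These are precedents for the role that location plays in Sections 3.3 and 4.

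We address all four questions. Theorem 1 shows that every stationary point is the KR map, with no convexity assumption on $g$ or on the reference. It also tells us when a minimizer exists. One does for all Gaussian and Student mixtures, and none does for compactly supported targets. Theorem 7 shows that gradient descent converges globally, even when there is no minimizer, at rates with sharp exponents. Its step size does not depend on the initial function. Theorem 10 gives a guarantee for the finite-dimensional empirical problem, and Proposition 9 shows why the theorem of [1] does not carry over to that problem unchanged.

Section 2 fixes notation. Section 3 treats the problem on $V_k$, and Section 4 treats finite expansions and samples. Section 5 lists what remains open. Auxiliary proofs are in the appendix.

## 2 Rectified triangular maps and the KL objective

For a product reference, the KL divergence is a sum of one term per map component, so we fix $k$. We write $(y,x)$ for $(\boldsymbol x_{<k},x_k)$ and use a prime for $\partial_x$. From now on $\pi$ is the density of the first $k$ coordinates $(Y,X)$. Its marginal is $\pi_Y$, its conditional density is $\pi(x|y)$, and its conditional distribution function is $F(x|y)$.

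The standard normal densities on $\mathbb R^k$, $\mathbb R^{k-1}$ and $\mathbb R$ are $\eta$, $\eta_Y$ and $\varphi$, and $\Phi$ is the distribution function of $\varphi$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\xi_\pm=\max(\pm\xi,0)$. Expectations are under $\pi$ unless marked otherwise.

Let $Jv(y,x)=\int_0^xv(y,\xi)\,d\xi$. Applying the Gaussian Poincaré inequality to the odd extension of $Jv(y,\cdot)$ from each half-line gives

$$\|Jv\|_\eta\le\|v\|_\eta.\tag{1}$$

Hence the space $V_k=\{f:\|f\|_\eta^2+\|f'\|_\eta^2<\infty\}$ consists of the functions $f=a+Ju$ with $a\in L^2(\eta_Y)$ and $u\in L^2(\eta)$. We give it the Hilbert norm

$$\|f\|^2=\|a\|_\eta^2+\|u\|_\eta^2.\tag{2}$$

By (1), this agrees with the Sobolev norm used in [1] to within a factor $\sqrt3$. Throughout, we write

$$f=a+Ju,\quad s=\mathcal R(f)=a+Jg(u),\qquad w=\bar a+Jv,\quad\sigma=\mathcal R(w).$$

Let $q$ be the $k$th factor of the reference, with distribution function $Q$. The KR component is $s_*=Q^{-1}\circ F$. The function $p_f(x|y)=q(s)s'$ has mass at most one in $x$, so

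$$\mathcal E(f)=\mathbb E\log\frac{\pi(X|Y)}{p_f(X|Y)}\in[0,\infty]$$

is always defined. This is the $k$th term of the KL divergence. For $q=\varphi$ and a probability measure $P$, set

$$\mathcal L_P(f)=\mathbb E_P\big[\tfrac12s^2-\log s'\big],\qquad\mathcal L=\mathcal L_\pi .$$

The objective of [1] is $\mathcal L$. It differs from $\mathcal E$ by a constant when the conditional entropy is finite, for instance when $\pi/\eta$ is bounded.

We use three standard facts. The first is Talagrand's inequality $W_2^2(\cdot,\varphi)\le2\mathcal D_{\rm KL}(\cdot\,\|\,\varphi)$ [14]. Applied to the law of $s(y,X)$ given $Y=y$, together with the optimality of monotone couplings, it yields for $q=\varphi$

$$\|s-s_*\|_\pi^2\le2\mathcal E(f),\tag{3}$$

as in [1, Proposition 1]. The second is Chebyshev's association inequality. If $\psi_1,\psi_2$ are square integrable and nondecreasing in $x$, then

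$$\mathbb E_P[\psi_1\psi_2\mid Y]\ge\mathbb E_P[\psi_1\mid Y]\,\mathbb E_P[\psi_2\mid Y].\tag{4}$$

Third, the function $I=\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and vanishes at $0$. Thus $I(m)\ge2\varphi(0)m$ on $[0,1/2]$. Moreover $I(m)\sim m\sqrt{2\log(1/m)}$ as $m\to0$.

## 3 Minimizing the objective over $V_k$

We first identify the stationary points and decide when they exist. We then prove a substitute for convexity and use it to analyze gradient descent.

### 3.1 Stationary points are the KR rearrangement

Call $f\in V_k$ *stationary* if $\mathcal E(f)<\infty$ and

$$\mathcal E(w)\ge\mathcal E(f)-o(\|w-f\|)\quad\text{as }w\to f .$$

This includes every local minimizer with finite value and every point with zero Fréchet derivative.

**Theorem 1.** *Let $\pi$ be any probability density on $\mathbb R^k$ and $q$ any positive $C^1$ probability density on $\mathbb R$. Let $g:\mathbb R\to(0,\infty)$ be an increasing bijection with locally Lipschitz inverse. For $f\in V_k$ the following are equivalent:*

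*(a) $f$ is stationary;*

*(b) $\mathcal E(f)=0$;*

*(c) $\mathcal R(f)(y,\cdot)=s_*(y,\cdot)$ for $\pi_Y$-almost every $y$.*

*Proof.* Both (b) and (c) say that $p_f(\cdot|y)=\pi(\cdot|y)$ a.e., for $\pi_Y$-almost every $y$. Clearly (b) implies (a). Assume (a) and put $U=-\log q$. We use a du Bois-Reymond argument to reach the differential equation behind Stein's characterization of $q$.

*Step 1: variations.* Call a measurable function $\chi$, locally absolutely continuous in $x$, *admissible* if $\chi$ and $\chi'$ are bounded and, for some $M$,

$$\chi=0\ \text{ on }\{|s|>M\},\qquad\chi'=0\ \text{ on }\{|u|>M\}.$$

For small $|\varepsilon|$ we have $s+\varepsilon\chi=\mathcal R(f_\varepsilon)$, where

$$f_\varepsilon=a+\varepsilon\chi(\cdot,0)+Jg^{-1}\big(g(u)+\varepsilon\chi'\big).$$

The derivative changes only where $g(u)\in[g(-M),g(M)]$, so $\|f_\varepsilon-f\|=O(|\varepsilon|)$. Also,

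$$\log(p_f/p_{f_\varepsilon})=U(s+\varepsilon\chi)-U(s)-\log(1+\varepsilon\chi'/s')$$

is $O(|\varepsilon|)$ uniformly. Dominated convergence and stationarity, used for both signs of $\varepsilon$, give

$$\mathbb E\big[U'(s)\chi-\chi'/s'\big]=0.\tag{5}$$

*Step 2: the equation in the interior.* Define

$$H=\frac{\pi(x|y)}{s'}+J\big(U'(s)\,\pi(\cdot|y)\big),\qquad K_M(y)=\{x:\ |x|,|s|,|u|,|H|\le M\}.$$

Let $\bar H(y)$ be the Lebesgue average of $H(y,\cdot)$ over $K_M(y)$, or zero if that set is null. Put

$$\chi(y,x)=\int_{-\infty}^x(H-\bar H)\,\mathbf 1_{K_M(y)}\,d\xi .$$

Since $s$ is monotone, $\{x:|x|,|s|\le M\}$ is an interval containing $K_M(y)$, and $\chi(y,\cdot)$ vanishes outside it. So $\chi$ is admissible. Integration by parts turns (5) into

$$0=\iint\chi'H\,dx\,\pi_Y\,dy=\int\Big(\int_{K_M(y)}(H-\bar H)^2dx\Big)\pi_Y\,dy .$$

As $M\to\infty$, the sets $K_M(y)$ increase to $\mathbb R$ up to a null set. Thus $H(y,\cdot)$ is a.e. constant, for $\pi_Y$-almost every $y$. It follows that $r=\pi(x|y)/s'$ has a locally absolutely continuous version with $r'=-U'(s)s'r$. Hence $r/q(s)$ is constant in $x$, that is,

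$$\pi(x|y)=c(y)\,q(s)s',\qquad c(y)=\big[Q(s(y,+\infty))-Q(s(y,-\infty))\big]^{-1}.\tag{6}$$

*Step 3: the conditions at infinity.* Let $\mathcal Y_M$ be the set of $y$ with $s(y,0)\ge-M$ and $s(y,+\infty)\le M$. The function

$$\chi=J\big(\mathbf 1_{\mathcal Y_M}(y)\,\mathbf 1_{[0,1]}(x)\,\mathbf 1_{\{|u|\le M\}}\big)$$

is admissible. By (6), $(U'(s)\chi-\chi'/s')\,\pi(x|y)=-c(y)\,(q(s)\chi)'$. Therefore (5) reads

$$\int_{\mathcal Y_M}c(y)\,q(s(y,+\infty))\,\chi(y,+\infty)\,\pi_Y\,dy=0.$$

If $s(y,+\infty)<\infty$, then $y\in\mathcal Y_M$ and $\chi(y,+\infty)>0$ for all large $M$. Such $y$ must therefore form a $\pi_Y$-null set. By symmetry, $s(y,-\infty)=-\infty$ almost surely as well. So $c=1$ in (6), which proves (b). ∎

**Remark 1.** The proof uses only differences of the objective. It therefore applies to $\mathcal L$ at any point where $\mathcal L$ is finite. The objective does not see $f(y,\cdot)$ where $\pi_Y(y)=0$. If $\pi_Y>0$ a.e., there is at most one stationary point, because $\mathcal R$ is injective.

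### 3.2 Existence and nonexistence of minimizers

For the rest of the paper $q=\varphi$, and we assume:

**(G)** The function $g>0$ is $C^1$, strictly increasing and convex, and $\ell=\log g$ is concave. Moreover $g'\le1$, $\ell'\le1$ and $g(\xi)\ge\xi$.

The soft-plus $\log(1+e^\xi)$, its base-two version and the shifted ELU all satisfy (G). These are the choices recommended in [1]. Under (G), the derivatives $g'$ and $\ell'$ are positive, and

$$\xi_+\le g(\xi)\le\xi_++g(0),\qquad\ell(\xi)\le\ell(0)+\ell'(0)\xi .\tag{7}$$

So $g$ satisfies the hypotheses of Theorem 1, and

$$|g^{-1}(r)|\le C_g\big(1+r+\log_+(1/r)\big),\tag{8}$$

where $C_g$ denotes constants that depend only on $g$.

By Theorem 1, a local minimizer exists exactly when $s_*$ is the rectification of an element of $V_k$. The next result checks this in concrete cases.

**Corollary 2.** *(a) Suppose $\pi(x|y)$ vanishes on a set of positive $\pi_Y(y)\,dy\,dx$ measure, as it does when $\pi$ has compact support. Then there is no stationary point.*

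*(b) Suppose $\pi>0$, and $\log\pi$ is locally Lipschitz with a gradient of at most polynomial growth. Then there is exactly one stationary point, and its rectification is $s_*$.*

*Proof.* Part (a) follows from Theorem 1 because $p_f>0$. For (b), see Appendix A.1. ∎

Part (b) applies, for every $k$, to finite mixtures of nondegenerate Gaussian and Student laws, including Cauchy laws. It also covers products of the densities proportional to $e^{-|x|^p}$, $p\ge1$. The case $p>2$ is the one raised in [1, Section 6].

When no minimizer exists, we will compare the iterates with approximate minimizers of controlled norm.

**Proposition 3.** *If $\pi\le C_\pi\eta$, then for each $\tau\in(0,1]$ there is $w_\tau\in V_k$ with $\mathcal E(w_\tau)\le\tau$ and $\|w_\tau\|^2\le C_gC_\pi/\tau$.*

*Proof.* See Appendix A.2. ∎

### 3.3 A substitute for convexity

Given $f$ and $w$, set $D=g(v)-g(u)-g'(u)(v-u)$. Assumption (G) implies $g(u)-ug'(u)\ge0$. Together with convexity, this gives

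$$0\le D\le g(v)+g'(u)v_- .\tag{9}$$

We write $d\mathcal L_P(f)[\cdot]$ for the directional derivative.

**Lemma 4.** *Whenever the terms are integrable,*

$$\mathcal L_P(w)-\mathcal L_P(f)-d\mathcal L_P(f)[w-f]\ \ge\ \tfrac12\|\sigma-s\|_P^2+\mathbb E_P[s\,JD].\tag{10}$$

*Proof.* The derivative of $\mathcal R$ at $f$ in the direction $w-f$ is $\sigma-s-JD$. The quadratic part of the objective therefore contributes

$$\tfrac12\sigma^2-\tfrac12s^2-s(\sigma-s-JD)=\tfrac12(\sigma-s)^2+s\,JD .$$

The logarithmic part contributes $\ell(u)+\ell'(u)(v-u)-\ell(v)\ge0$. ∎

Both $s$ and $JD$ are nondecreasing in $x$. By (4), the last term of (10) is nonnegative whenever $s$ has conditional mean zero. So convexity fails only through an error in location, and the gradient detects that error.

To make this quantitative, assume for the rest of Section 3 that

$$\rho:=\pi/\eta\le C_\pi .\tag{11}$$

This is the condition under which [1, Theorem 4] shows that $\mathcal L$ is finite and differentiable on $V_k$. Let $\mu(y)=\mathbb E[s\mid Y=y]$, and let $\theta=J^*(\rho s)$, where $J^*$ is the adjoint of $J$ in $L^2(\eta)$. By Fubini's theorem,

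$$\theta\eta=\begin{cases}\pi_Y\,\mathbb E[s\mathbf 1_{X>x}\mid Y=y],&x>0,\\-\pi_Y\,\mathbb E[s\mathbf 1_{X<x}\mid Y=y],&x<0.\end{cases}$$

Applying (4) to $s$ and an indicator gives

$$\theta_-\eta\le\pi_Y|\mu|\times\begin{cases}1-F(x|y),&x>0,\\F(x|y),&x<0.\end{cases}\tag{12}$$

The gradient for the inner product (2) is $\nabla\mathcal L(f)=A+JB$, where

$$A=\frac{\pi_Y}{\eta_Y}\,\mu,\qquad B=g'(u)\theta-\rho\,\ell'(u).$$

We split its squared norm as

$$\|\nabla\mathcal L(f)\|^2=\Gamma(f)^2+\|B_+\|_\eta^2,\qquad\Gamma(f)^2=\|A\|_\eta^2+\|B_-\|_\eta^2 .$$

**Proposition 5.** *For all $f,w\in V_k$,*

$$\mathcal E(f)\le4\mathcal E(w)+\langle\nabla\mathcal L(f),f-w\rangle+(1+\|w\|)\,\Gamma(f).$$

*Proof.* We have $\mathbb E[s\,JD]=\int\theta D\,\eta$. Since $B\le g'(u)\theta$, we also have $g'(u)\theta_-\le B_-$. So (9) gives

$$-\mathbb E[s\,JD]\le\int\theta_-\,g(v)\,\eta+\|B_-\|_\eta\|v\|_\eta .$$

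Now $g(v)=\sigma'$, so (12) and Fubini's theorem yield

$$\int\theta_-\,g(v)\,\eta\le\mathbb E\big[|\mu|\,|\sigma-\bar a|\big]\le\mathbb E\big[|\mu|\,(|\bar a|+|s_*|+|\sigma-s_*|)\big].$$

Given $Y$, the variable $s_*$ is standard normal. The first two terms therefore sum to at most $\int|A|(|\bar a|+1)\eta_Y\le\|A\|_\eta(\|\bar a\|_\eta+1)$.

For the third term, put $e=\|\sigma-s_*\|_\pi$. Since $\mu=\mathbb E[s-s_*\mid Y]$, we have $\|\mu\|_\pi\le\|\sigma-s\|_\pi+e$. By (3), the third term is at most

$$e\|\sigma-s\|_\pi+e^2\le\tfrac12\|\sigma-s\|_\pi^2+\tfrac32e^2\le\tfrac12\|\sigma-s\|_\pi^2+3\mathcal E(w).$$

Altogether,

$$-\mathbb E[s\,JD]\le\tfrac12\|\sigma-s\|_\pi^2+3\mathcal E(w)+(1+\|w\|)\Gamma(f).$$

Inserting this in (10) proves the claim. ∎

### 3.4 Global convergence of gradient descent

The usual descent lemma needs a Lipschitz gradient, and [1, Remark 5] provides a Lipschitz bound only in a stronger norm. We do not use one. Instead, each step controls one part of the current gradient and the remaining part of the *next* gradient.

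**Proposition 6.** *Let $0<h\le1/(4C_\pi)$, $\tilde f=f-h\nabla\mathcal L(f)$ and $\Delta=\mathcal E(f)-\mathcal E(\tilde f)$. Let $\tilde B$ be the function $B$ computed at $\tilde f$. Then*

$$h\,\Gamma(f)^2\le4\Delta,\qquad h\|\tilde B_+\|_\eta^2\le8\Delta .$$

*Proof.* See Appendix A.3. ∎

**Theorem 7.** *Assume (G) and (11), and let $0<h\le1/(4C_\pi)$. From any $f_0\in V_k$, define $f_{t+1}=f_t-h\nabla\mathcal L(f_t)$. Then $\mathcal E(f_t)$ is nonincreasing, and for every $w\in V_k$ and $t\ge1$,*

$$2ht\big(\mathcal E(f_t)-4\mathcal E(w)\big)+\|f_t-w\|^2\le\|f_0-w\|^2+4\mathcal E(f_0)+1+2(1+\|w\|)^2(1+\log t).\tag{13}$$

*In particular:*

*(a) If a minimizer exists, then $\mathcal E(f_t)=O(\log t/t)$.*

*(b) In every case, with $C$ depending only on $g$, $C_\pi$, $h$, $\|f_0\|$ and $\mathcal E(f_0)$,*

$$\mathcal E(f_t)\le C\sqrt{\frac{1+\log t}{t}},\qquad\|f_t\|^2\le C\sqrt{t(1+\log t)} .$$

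*The error $\|\mathcal R(f_t)-s_*\|_\pi^2$ decays at the same rates.*

*Proof.* Write $G_t=\nabla\mathcal L(f_t)$, $\Gamma_t=\Gamma(f_t)$ and $\Delta_t=\mathcal E(f_t)-\mathcal E(f_{t+1})$. Proposition 6 gives $\Delta_t\ge0$, so $\sum_t\Delta_t\le\mathcal E(f_0)$. At the initial point, (1) and (3) give

$$h\|B_+\|_\eta^2\le h\|\theta\|_\eta^2\le hC_\pi\|s\|_\pi^2\le\tfrac12+\mathcal E(f_0).$$

Now sum Proposition 6 over $t$. Since $C_\pi\ge1$, we have $h\le1/4$, and so

$$h^2\sum_{t\ge0}\|G_t\|^2\le h\big(13\,\mathcal E(f_0)+\tfrac12\big)\le4\mathcal E(f_0)+1.\tag{14}$$

We use the potential familiar from convex optimization [2]. Let $e_t=\mathcal E(f_t)-4\mathcal E(w)$ and $\Psi_t=2ht\,e_t+\|f_t-w\|^2$. By Propositions 5 and 6,

$$\begin{aligned}\Psi_{t+1}-\Psi_t&=2h\big(e_t-\langle G_t,f_t-w\rangle\big)-2h(t+1)\Delta_t+h^2\|G_t\|^2\\&\le2(1+\|w\|)\,h\Gamma_t-\tfrac12(t+1)(h\Gamma_t)^2+h^2\|G_t\|^2\\&\le\frac{2(1+\|w\|)^2}{t+1}+h^2\|G_t\|^2 .\end{aligned}$$

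Summing and using (14) proves (13).

For (a), let $w$ be a minimizer. Then $\mathcal E(w)=0$ by Theorem 1. For (b), take $w=w_\tau$ from Proposition 3 with $\tau=\sqrt{(1+\log t)/t}$. Both $8ht\,\mathcal E(w)$ and the right side of (13) are then at most $C\sqrt{t(1+\log t)}$, which gives both bounds. The last assertion follows from (3). ∎

Both exponents are sharp for this iteration.

**Proposition 8.** *Let $k=1$, and let $h$ be as in Theorem 7.*

*(a) Let $\pi=\eta$ and $\gamma>0$. There are $f_0\in V_1$ and $c>0$ with $\mathcal E(f_t)\ge c\,t^{-1-\gamma}$ for all large $t$.*

*(b) Let $\pi$ be uniform on $[-1,1]$. For every $f_0\in V_1$ there is $c>0$ with $\mathcal E(f_t)\ge c\,t^{-1/2}(\log t)^{-3/2}$ for all large $t$.*

*Proof.* See Appendix A.4. ∎

## 4 Finite expansions and finite samples

In computations, $f$ lies in a finite-dimensional space $W$, and $\pi$ is replaced by the empirical measure $P_n$ of $n$ independent draws. A *critical point* of $\mathcal L_P$ on $W$ is an $f\in W$ at which $d\mathcal L_P(f)$ vanishes on $W$. The results on $V_k$ do not pass to subspaces, even under the strongest hypotheses of [1].

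**Proposition 9.** *Let $k=2$ and $W=\operatorname{span}\{1,y,x,xy\}$. For every $g$ satisfying (G), there is a density with $c\eta\le\pi\le C\eta$ such that $\mathcal L$ has a local minimizer on $W$ that is not global on $W$. Almost surely, the same holds for $\mathcal L_{P_n}$ for all large $n$.*

*Proof.* See Appendix A.5. ∎

Lemma 4 suggests the remedy, which is to enlarge the space for the location $a=f(\cdot,0)$. Fix any finite-dimensional space $\mathcal U\ne\{0\}$ of polynomials on $\mathbb R^k$. Let $\mathcal P_m$ be the polynomials in $y$ of degree at most $m$, and set

$$W_m=\{a+Ju:\ a\in\mathcal P_m,\ u\in\mathcal U\}.$$

**Theorem 10.** *Assume (G).*

*(a) Let $k=1$, and let $W$ be a linear space of $C^1$ functions containing the constants. For every sample, each critical point of $\mathcal L_{P_n}$ on $W$ is a global minimizer on $W$.*

*(b) Let $k$ be arbitrary and $g\in C^2$. Let $\pi$ be a density with $\mathbb E\,e^{c|(Y,X)|}<\infty$ for some $c>0$. There is $m_0=m_0(\pi,g,\mathcal U)$ such that, for each $m\ge m_0$, the function $\mathcal L$ has exactly one critical point on $W_m$, and this point is its global minimizer there. Almost surely, the same holds for $\mathcal L_{P_n}$ once $n$ is large enough, depending on $m$.*

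The space $\mathcal U$ is not required to approximate the KR map, and the conclusion holds on all of $W_m$.

*Proof.* (a) Differentiating along the constants gives $\mathbb E_{P_n}s=0$. By (4), the right side of (10) is then nonnegative for every $w\in W$.

(b) Fix a norm $|\cdot|$ on $\mathcal U$. Let $P$ stand for $\pi$ or $P_n$. Let $N_P\psi$ be $\psi$ minus its $L^2(P)$ projection onto $\mathcal P_m$.

For continuous $\psi$ of polynomial growth, put $\nu(\psi)^2=\mathbb E\operatorname{Var}(J\psi\mid Y)$. Then $\|N_\pi J\psi\|_\pi\ge\nu(\psi)$ for every $m$. Moreover,

$$\nu(\psi)=0\quad\Longrightarrow\quad\psi=0\ \ \pi\text{-a.e.}\tag{15}$$

Indeed, if $\nu(\psi)=0$, almost every conditional law is carried by a level set of $J\psi(y,\cdot)$. The derivative of a $C^1$ function vanishes Lebesgue-a.e. on a level set.

We use the uniform law of large numbers [7, Theorem 2]: empirical means converge almost surely, uniformly in the parameter, for a family that is continuous in a compact parameter and has an integrable envelope. For fixed $m$, each quantity below that we compare at $P_n$ and at $\pi$ is a continuous function of finitely many such means. This is because the Gram matrix of $\mathcal P_m$ under $\pi$ is invertible. All these quantities therefore converge uniformly.

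*Step 1: a critical point satisfies $\mathcal L_P(f)\le\mathcal L_P(0)$.* Take $w=0$ in (10), so that $\sigma=g(0)x$. By (9), $b=JD$ lies between $0$ and $\sigma$. Hence

$$\tfrac12(\sigma-s)^2+sb=\tfrac12(s-\sigma+b)^2+\sigma b-\tfrac12b^2\ge0 .$$

*Step 2: a bound on $u$ that does not depend on $m$.* Write $u=re$ with $r\ge0$ and $|e|=1$. By (7), $|Jg(u)-rJe_+|\le g(0)|x|$ and $-\ell(\xi)\ge\ell'(0)\xi_--\log(g(0)+\xi_+)$. Using $\|s\|_P\ge\|N_PJg(u)\|_P$ and Jensen's inequality, we obtain

$$\mathcal L_P(f)\ge\tfrac12\big(r\|N_PJe_+\|_P-g(0)\|x\|_P\big)_+^2+\ell'(0)\,r\,\mathbb E_Pe_--\log\big(g(0)+r\,\mathbb E_Pe_+\big).$$

By (15) and compactness, $\nu(e_+)+\mathbb Ee_-\ge4c_0>0$ on the unit sphere of $\mathcal U$. So for $P=\pi$, and for $P=P_n$ with $n$ large, at least one of $\|N_PJe_+\|_P$ and $\mathbb E_Pe_-$ exceeds $c_0$. For large $n$, the quantities $\|x\|_P$, $\mathbb E_Pe_+$ and $\mathcal L_P(0)$ are also within one of their values at $\pi$.

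Consequently there is $r_0$, independent of $m$, such that $\mathcal L_P(f)>\mathcal L_P(0)$ whenever $|u|>r_0$. By Step 1, every critical point has $|u|\le r_0$. On that set $\mathcal L_P\to\infty$ as $a\to\infty$ in $\mathcal P_m$, so a global minimizer exists.

*Step 3: a critical point is a strict global minimizer.* Let $f$ be critical. Differentiating along $\mathcal P_m$ shows that $s=N_PJg(u)$. Let $w\in W_m$ with $w\ne f$. If $|v|>r_0$, then $\mathcal L_P(w)>\mathcal L_P(f)$ by Steps 1 and 2. If $v=u$, the same follows from (10), since $D=0$.

In the remaining case write $v-u=re$ with $r>0$ and $|e|=1$. Then $g(v)-g(u)=r\kappa_1e$ and $D=r^2\kappa_2e^2$, where

$$\kappa_1=\int_0^1g'(u+\lambda(v-u))\,d\lambda,\qquad\kappa_2=\int_0^1(1-\lambda)\,g''(u+\lambda(v-u))\,d\lambda .$$

Here $0<\kappa_1\le1$. Also $0\le\kappa_2\le1$, because log-concavity gives $g''\le g'\ell'\le1$. By (10),

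$$\mathcal L_P(w)-\mathcal L_P(f)\ge r^2H_P(u,v,e),$$

where

$$H_P(u,v,e)=\tfrac12\|N_PJ(\kappa_1e)\|_P^2+\mathbb E_P\big[N_PJg(u)\cdot J(\kappa_2e^2)\big].$$

Regard $H_P$ as a function on the compact set $\{|u|,|v|\le r_0,\ |e|=1\}$, and take $P=\pi$. The first term is at least $\frac12\nu(\kappa_1e)^2$. By (15) and compactness, this is at least a constant $2c_1>0$ that does not depend on $m$. Both factors in the second term are nondecreasing in $x$. By (4), that term is at least

$$-\big\|N_\pi\mathbb E[Jg(u)\mid Y]\big\|_\pi\,\|J(e^2)\|_\pi .$$

The functions $\mathbb E[Jg(u)\mid Y]$ with $|u|\le r_0$ form a compact subset of $L^2(\pi_Y)$. Polynomials are dense in that space, since $\pi_Y$ has an exponential moment. The last display therefore tends to zero uniformly as $m\to\infty$.

Choose $m_0$ so that $H_\pi\ge c_1$ for $m\ge m_0$. For each such $m$, uniform convergence gives $H_{P_n}\ge c_1/2$ for large $n$. Every critical point is then a strict global minimizer, so there is exactly one. ∎

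## 5 Conclusions

On $V_k$, the rectified objective has no stationary point other than the KR rearrangement. For a Gaussian reference, its nonconvexity comes only from errors in conditional location. This yields global convergence of gradient descent, and it shows which part of a finite expansion to enrich in order to remove spurious minima. Three matters remain open.

**Other metrics and references.** Theorem 7 uses the population gradient for the inner product (2). We have not analyzed the iteration for other equivalent inner products, for stochastic gradients, or for non-Gaussian references.

**Logarithmic factors.** Proposition 8 determines the powers of $t$ in Theorem 7, but not the logarithms.

**Explicit thresholds.** The degree $m_0$ and the sample size in Theorem 10(b) come from compactness. Quantitative bounds could guide the adaptive choice of basis functions.

## Appendix A. Proofs of auxiliary results

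### A.1 Proof of Corollary 2(b)

By Theorem 1 and Remark 1, it suffices to show that $s_*(\cdot,0)\in L^2(\eta_Y)$ and $g^{-1}(s_*')\in L^2(\eta)$.

Choose a polynomial $\Lambda(y,x)\ge1$ that bounds the Lipschitz constant of $\log\pi(y,\cdot)$ on $[x-1,x+1]$. Integrating over an interval of length $1/\Lambda$ on either side of $x$ gives $\min(F,1-F)\ge\pi(x|y)/(2\Lambda)$. Hence

$$\varphi(0)\ge\varphi(s_*)=I(F)\ge\varphi(0)\,\pi(x|y)/\Lambda .$$

Since $s_*'=\pi(x|y)/\varphi(s_*)$, it follows that

$$\pi(x|y)\le s_*'\le\Lambda/\varphi(0),\qquad\tfrac12s_*^2\le\log\Lambda-\log\pi(x|y).$$

Finally, $-\log\pi(x|y)\le|\log\pi(y,x)|+\log_+\pi_Y(y)$. The first term has polynomial growth. The second lies in $L^2(\eta_Y)$, because $(\log_+r)^2\le r$ and $\eta_Y$ is bounded. These bounds and (8) give both integrability claims. ∎

### A.2 Proof of Proposition 3

Let $p(x|y)=(\pi+\tau\eta)/(\pi_Y+\tau\eta_Y)$ and $\rho_Y=\pi_Y/\eta_Y$. Then $\delta\varphi\le p\le K\varphi$, where

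$$\delta=\frac{\tau}{\rho_Y+\tau}\le1\le K=\frac{C_\pi+\tau}{\rho_Y+\tau},\qquad R:=\frac K\delta=1+\frac{C_\pi}\tau .$$

Let $F_p$ be the conditional distribution function of $p$, and put $\sigma=\Phi^{-1}\circ F_p$. Set $m=\min(F_p,1-F_p)$ and $\bar m=\min(\Phi,1-\Phi)$. Then $\delta\bar m\le m\le K\bar m$. Since $I$ is concave and increasing on $[0,1/2]$ with $I(0)=0$,

$$\delta\varphi(x)\le\varphi(\sigma)=I(m)\le K\varphi(x).$$

Thus $\sigma'=p/\varphi(\sigma)\ge1/R$ and $\sigma(y,0)^2\le2\log(1/\delta)\le2\log R$.

We also have $\varphi(\sigma)\ge2m\varphi(0)\ge2m\varphi(x)$, and $2m$ is uniform on $[0,1]$ under $p(\cdot|y)$. Therefore

$$\int\sigma'^2\varphi\,dx\le K\int\Big(\frac{\varphi(x)}{\varphi(\sigma)}\Big)^2p\,dx\le K\int_0^1\min(\delta^{-2},r^{-2})\,dr\le2R .$$

By (8), the function $w_\tau=\sigma(\cdot,0)+Jg^{-1}(\sigma')$ satisfies $\|w_\tau\|^2\le C_gR\le2C_gC_\pi/\tau$. Its conditional density is $p_{w_\tau}=p$, and $\pi(x|y)/p\le1+\tau/\rho_Y$. So $\mathcal E(w_\tau)\le\mathbb E[\tau/\rho_Y]\le\tau$. ∎

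### A.3 Proof of Proposition 6

A tilde marks quantities computed at $\tilde f$. In particular $\tilde a=a-hA$ and $\tilde u=u-hB$. Define pointwise

$$z=\ell(u)-\ell(\tilde u),\qquad\omega=\theta\big(g(u)-g(\tilde u)\big)-\rho z,\qquad B^\circ=g'(\tilde u)\theta-\rho\,\ell'(\tilde u).$$

We first show that

$$2\omega\ge\max\Big\{\frac{(g(\tilde u)-g(u))^2}{h},\ hB_-^2,\ h(B^\circ_+)^2\Big\}.\tag{16}$$

The number $z$ has the sign of $B$, and $|z|\le h|B|$. We have $\theta g(u)=\rho+B/\ell'(u)$ and $g(\tilde u)=g(u)e^{-z}$, so

$$\omega=\frac{B(1-e^{-z})}{\ell'(u)}-\rho\,(z-1+e^{-z}).$$

From $(1+z)e^{-z}\le1$ and $\ell'\le1$ we get

$$z-1+e^{-z}\le z(1-e^{-z})\le\frac{hB(1-e^{-z})}{\ell'(u)} .$$

Since $h\rho\le1/2$, it follows that

$$2\omega\ge\frac{B(1-e^{-z})}{\ell'(u)}=\frac{|B|\,|g(\tilde u)-g(u)|}{g'(u)} .\tag{17}$$

As $g'\le1$ and $|g(\tilde u)-g(u)|\le h|B|$, this proves the first bound in (16). The other two are trivial when $B=0$. We treat the two signs separately.

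*Case $B>0$.* Put $\kappa=g'(\tilde u)/g'(u)\le1$. Convexity gives $g(u)-g(\tilde u)\ge g'(\tilde u)hB$, so (17) yields $2\omega\ge h\kappa B^2$. Also

$$B^\circ=g'(\tilde u)\big(\theta-\rho/g(\tilde u)\big)\le g'(\tilde u)\big(\theta-\rho/g(u)\big)=\kappa B .$$

Hence $2\omega\ge h(B^\circ_+)^2$, while $B_-=0$.

*Case $B<0$.* Convexity gives $g(\tilde u)-g(u)\ge g'(u)h|B|$, so $2\omega\ge hB^2$. It remains to check that $B^\circ\le|B|$. If $\theta\le0$, then $B^\circ\le0$. If $\theta>0$, then $|B|\le\rho$ and $\theta g(u)\le\rho$, so

$$B^\circ=\ell'(\tilde u)\big(\theta g(\tilde u)-\rho\big)\le\rho\,(e^{h|B|}-1)\le2h\rho|B|\le|B| .$$

This proves (16).

Now put $T=h\|A\|_\eta^2+\int\omega\,\eta$. Since $\tilde s-s=-hA+J(g(\tilde u)-g(u))$, expanding the square in $\mathcal L$ gives the exact identity

$$\Delta=T-\tfrac12\|\tilde s-s\|_\pi^2 .$$

By (1), (11) and (16),

$$\|\tilde s-s\|_\pi^2\le2C_\pi\big(h^2\|A\|_\eta^2+\|g(\tilde u)-g(u)\|_\eta^2\big)\le4C_\pi hT\le T .$$

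Thus $T\le2\Delta$, and (16) gives $h\Gamma(f)^2\le2T\le4\Delta$.

For the second claim, note that $\tilde B=B^\circ+g'(\tilde u)(\tilde\theta-\theta)$. By (1),

$$\|\tilde\theta-\theta\|_\eta^2\le\|\rho(\tilde s-s)\|_\eta^2\le C_\pi T\le T/(4h).$$

By (16), $\|B^\circ_+\|_\eta^2\le2T/h$. Therefore $h\|\tilde B_+\|_\eta^2\le(\sqrt2+\tfrac12)^2T\le8\Delta$. ∎

### A.4 Proof of Proposition 8

(a) For $\pi=\eta$, Gaussian integration by parts gives

$$\mathcal E(f)=\tfrac12\mathbb E(s-X)^2+\mathbb E[s'-1-\log s']\ge\mathbb E\big(-1-\ell(u)\big)_+ .$$

Along the iteration, $|\mu|\le\sqrt{2\mathcal E(f_0)}$, by (3) and the monotonicity of $\mathcal E(f_t)$. By (12) and the bound $\Phi(-|x|)\le2\varphi(x)$, we have $-B\le\theta_-+1\le2|\mu|+1$. So $u_t\le u_0+Ct$ pointwise, for some constant $C>0$.

Take $f_0=Ju_0$ with $u_0=-\Phi^{-1/(2+\gamma)}$, where the exponent denotes a power. Then $u_0\in L^2(\varphi)$. The set $\{u_0\le-(C+1)t\}$ has probability $((C+1)t)^{-2-\gamma}$. On this set $u_t\le-t$, so (7) gives $-\ell(u_t)\ge\ell'(0)t-\ell(0)$. The lower bound follows.

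(b) Let $f\in V_1$ have $\varepsilon=\mathcal E(f)$ small. By Jensen's inequality,

$$\varepsilon\ge-\log\int_{-1}^1p_f\ge-\log\Phi(s(1))\ge\Phi(-s(1))>0 .$$

The inequality $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$, together with $\int p_f\le1$, gives $\int(\sqrt\pi-\sqrt{p_f})^2\le\varepsilon$.

The interval $Z=[1-18\varepsilon,1]$ has $\pi$-mass $9\varepsilon$. The triangle inequality in $L^2(Z)$ then gives $\int_Zp_f\ge4\varepsilon$, and so $\Phi(-s(1-18\varepsilon))\ge4\varepsilon$. Consequently

$$\int_Zs'\ge\Phi^{-1}(4\varepsilon)-\Phi^{-1}(\varepsilon)\ge\frac{3\varepsilon}{I(4\varepsilon)}\ge\frac{c}{\sqrt{\log(1/\varepsilon)}} .$$

By the Cauchy–Schwarz inequality and (7),

$$\frac{c}{\varepsilon\log(1/\varepsilon)}\le\int_Zs'^2\le C(1+\|f\|^2).$$

Apply this to $\varepsilon_t=\mathcal E(f_t)$, which tends to zero. The norm bound in Theorem 7(b) gives $\varepsilon_t\log(1/\varepsilon_t)\ge c\,(t\log t)^{-1/2}$. For large $t$ this forces $\varepsilon_t\ge1/t$. Then $\log(1/\varepsilon_t)\le\log t$, and the claim follows. ∎

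### A.5 Proof of Proposition 9

We start with a singular law $P$. Let $Y$ be uniform on $\{-1,0,1\}$. Given $Y=j$, let $X$ be uniform on an interval, with mean $M$ for $j=\pm1$ and mean $2M$ for $j=0$. Let the conditional variances be $v_1=2$ and $v_0=v_{-1}=1$.

For $f=\alpha_0+\alpha_1y+(\beta_0+\beta_1y)x$, put $g_j=g(\beta_0+j\beta_1)$. Minimizing over $\alpha$ is a least-squares problem whose residual lies along $(1,-2,1)$. This gives

$$\min_\alpha\mathcal L_P(f)=\frac{M^2}{36}(g_1+g_{-1}-4g_0)^2+\frac13\sum_{j=-1}^1\Big(\frac{v_j}2g_j^2-\log g_j\Big).\tag{18}$$

Each summand is coercive in $\beta_0+j\beta_1$, and for bounded $\beta$ the objective is coercive in $\alpha$. So $\mathcal L_P$ has compact sublevel sets in $W$.

On $\{\beta_1=0\}$, expression (18) equals $(M^2/9+2/3)g_0^2-\log g_0$, whose infimum tends to infinity with $M$. On the other hand, there is $\beta_1>0$ with $g(\beta_1)+g(-\beta_1)=4g(0)$. At this $\beta_1$ and $\beta_0=0$, the value $\lambda_0$ of (18) does not depend on $M$. Fix $M$ so large that $\mathcal L_P>\lambda_0+1$ on $\{\beta_1=0\}$, and let

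$$\mathcal K=\{f\in W:\ \beta_1\ge0,\ \mathcal L_P(f)\le\lambda_0+1\}.$$

This set is compact, and $\mathcal L_P=\lambda_0+1$ on its boundary. A minimizer over $\mathcal K$ has $\beta_1>0$ and value at most $\lambda_0$. Changing the sign of its $\beta_1$ lowers (18) by $(g_1^2-g_{-1}^2)/6>0$. Hence some $f^\dagger\in W$ satisfies

$$\mathcal L_P(f^\dagger)<\min_{\mathcal K}\mathcal L_P<\min_{\partial\mathcal K}\mathcal L_P .\tag{19}$$

Any continuous objective satisfying (19) has a local minimizer in the interior of $\mathcal K$ that is not global. Moreover, (19) persists under small uniform perturbations on $\mathcal K\cup\{f^\dagger\}$.

Let $\zeta$ be uniform on $[-1,1]$ and independent of $(Y,X)$, and put

$$\pi_\varepsilon=(1-\varepsilon)\operatorname{Law}(Y+\varepsilon\zeta,X)+\varepsilon\eta .$$

The first part has a bounded density with compact support, so $\varepsilon\eta\le\pi_\varepsilon\le C_\varepsilon\eta$. As $\varepsilon\to0$, we have $\mathcal L_{\pi_\varepsilon}\to\mathcal L_P$ uniformly on compact sets. Thus (19) holds for $\pi=\pi_\varepsilon$ when $\varepsilon$ is small. By the uniform law of large numbers, it also holds for $P_n$, almost surely for all large $n$. ∎
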